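# Universality of Regularized Least Squares Solutions in Total Variation

Claude

*Autonomous unpublished manuscript*

## 1 Main Results in Detail

Let $\mathbf y=\mathbf A\mathbf x_0+\boldsymbol\nu$, where $\mathbf A$ is $m\times n$, and consider

$$\Phi_n=\frac1n\min_{\mathbf x}\Big\{\frac12\|\mathbf y-\mathbf A\mathbf x\|^2+\sum_{j=1}^nf(x_j)\Big\}.\tag{1}$$

Write $\hat{\mathbf x}$ for a minimizer, $\hat{\mathbf r}=\mathbf y-\mathbf A\hat{\mathbf x}$ for the residual and $\hat{\mathbf s}=\mathbf A^T\hat{\mathbf r}$ for the subgradient. Panahi and Hassibi [1] showed that the limits of $\Phi_n$ and of averages over the entries of $\hat{\mathbf x}$ do not depend on the law of the entries of $\mathbf A$. We show that asymptotically the same is true of the *entire joint law* of $(\mathbf x_0,\hat{\mathbf x},\hat{\mathbf r},\hat{\mathbf s})$, and we find the optimal exponent in the rate of convergence.

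**Definition 1.** *A matrix $\mathbf A$ is admissible if the entries of $\sqrt m\,\mathbf A$ are i.i.d. from a fixed law with mean zero, variance one, third moment zero and finite sixth moment. We call this the entry law and denote its fourth moment by $3+\kappa$. The admissible matrix with Gaussian entries is denoted by $\mathbf G$.*

These are the scaled-regular matrices of [1], without the condition on the fifth moment. Our standing assumptions are the following.

- The ratio $m/n$ tends to $\gamma\in(0,\infty)$, and $\mathbf A,\boldsymbol\nu,\mathbf x_0$ are independent.
- The noise is $\mathcal N(0,\sigma^2\mathbf I)$ with $\sigma>0$. The entries of $\mathbf x_0$ are i.i.d. from a law $\xi$ with finite sixth moment.
- The function $f:\mathbb R\to(-\infty,\infty]$ is closed, proper and convex. Either it has exactly one minimizer, or $\gamma>1$.

The last item covers all strongly convex functions and the LASSO, and requires no smoothness. The moment condition on $\xi$ is stronger than in [1]. Section 1.4 shows that a second moment would not suffice for our conclusion.

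### 1.1 First-Order Universality

For the matrix $\mathbf G$, the limits of $\Phi_n$ and of the empirical distribution of $\hat{\mathbf x}$ are given by a scalar problem [2, 3, 4], called the essential optimization in [1]. They are transferred in [1] to scaled-regular matrices when $f$ is strongly convex. For the LASSO, [1] also requires sub-Gaussian entries and a bound on the effective sparsity. Related results appear in [5, 6].

The closest later work is that of Han and Shen [7]. For ridge regression and the LASSO, they prove universality of Lipschitz functions of $\hat{\mathbf x}/\sqrt n$ and $\hat{\mathbf r}/\sqrt n$. For the LASSO they also treat the subgradient and the fraction of nonzero entries. They need neither Gaussian noise nor a vanishing third moment. Han [8] treats individual entries, and [9, 10, 11] study structured, dependent and other non-Gaussian designs.

Statements of this kind describe a few entries, or describe the solution up to an error $o(\sqrt n)$ in norm. They do not determine the fluctuations of an average, the largest error, or the law of the selected support. To our knowledge, universality of the whole law in total variation has not been shown before.

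### 1.2 Convex Regularization

**Theorem 1.** *Let $\mathbf A$ be admissible and let $\epsilon,D>0$. The following hold for all large $n$.*

1. *If the entry law has a bounded density, then $\hat{\mathbf x}$ is almost surely unique and*
$$d_{\rm TV}\big((\mathbf x_0,\hat{\mathbf x},\hat{\mathbf r},\hat{\mathbf s})(\mathbf A),\ (\mathbf x_0,\hat{\mathbf x},\hat{\mathbf r},\hat{\mathbf s})(\mathbf G)\big)\le n^{-1/2+\epsilon}.\tag{2}$$

2. *For any entry law, the two models can be coupled with a common $\mathbf x_0$ so that, with probability at least $1-n^{-1/2+\epsilon}$, minimizers exist and all of them satisfy*
$$\|\hat{\mathbf x}(\mathbf A)-\hat{\mathbf x}(\mathbf G)\|+\|\hat{\mathbf r}(\mathbf A)-\hat{\mathbf r}(\mathbf G)\|+\|\hat{\mathbf s}(\mathbf A)-\hat{\mathbf s}(\mathbf G)\|+|\Phi_n(\mathbf A)-\Phi_n(\mathbf G)|\le n^{-D}.\tag{3}$$

By part 1, every measurable characteristic $g_n(\mathbf x_0,\hat{\mathbf x},\hat{\mathbf r},\hat{\mathbf s})$ has a universal distribution, under any centering and scaling. Part 2 gives the corresponding statement in Prokhorov distance, also for discrete entries, for $n\Phi_n$ and for every $g_n$ whose Lipschitz constant is polynomial in $n$. Thus the limits given by the essential optimization carry over from $\mathbf G$ to $\mathbf A$. So do the fluctuations around those limits and the distribution of $\|\hat{\mathbf x}-\mathbf x_0\|_\infty$.

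### 1.3 The Original LASSO

For the model selected by the LASSO, total variation convergence holds without a density.

**Theorem 2.** *Let $f(x)=\lambda|x|$ with $\lambda>0$, let $\mathbf A$ be admissible and let $\epsilon>0$. For all large $n$ and any measurable choice of the minimizer,*
$$d_{\rm TV}\big((\mathbf x_0,\operatorname{sign}\hat{\mathbf x}(\mathbf A)),\ (\mathbf x_0,\operatorname{sign}\hat{\mathbf x}(\mathbf G))\big)\le n^{-1/2+\epsilon}.$$

Hence no test that sees the true signal and the selected signed support can asymptotically distinguish a $\pm1$ matrix from a Gaussian one. Neither sub-Gaussian tails nor a sparsity condition is needed.

### 1.4 Sharpness

**Theorem 3.** *In parts 1–3, let $f(0)=0$ and $f=\infty$ elsewhere. Let $\pi_n$ be the infimum of $\Pr(\|\hat{\mathbf r}(\mathbf A)-\hat{\mathbf r}(\mathbf G)\|>n^{-2})$ over couplings with a common $\mathbf x_0$. The following hold for some $c>0$ and all large $n$.*

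1. *If $\xi$ is the point mass at $1$ and $\mathbf A$ is admissible with $\kappa\ne0$, then $\pi_n\ge cn^{-1/2}$.*
2. *If $\xi$ is the point mass at $1$ and $\mathbf A$ satisfies Definition 1 except that the third moment is nonzero, then $\pi_n\ge c$.*
3. *If the entry law is uniform on $\{\pm1\}$ and $\xi((t,\infty))=t^{-5/2}$ for $t\ge1$, then $\pi_n\ge c$.*
4. *If $f(x)=x^2/2$, $\gamma<1$ and the entry law is uniform on $\{\pm1\}$, then $d_{\rm TV}(\hat{\mathbf x}(\mathbf A),\hat{\mathbf x}(\mathbf G))=1$.*

So the exponent $1/2$ in Theorem 1 is optimal, the third moment must vanish, and (2) can fail for discrete entries. Parts 1–3 use the residual, and we do not claim them for the law of $\hat{\mathbf x}$ alone. Nor do we claim that six moments are necessary.

## 2 Definitions

By rescaling we take $\sigma=1$. Fix a small $\epsilon>0$ and put $\ell=n^\epsilon$. Constants $c,C>0$ do not depend on $n$ and may change between lines. We write $X\lesssim Y$ or $X=O^*(Y)$ if $|X|\le C\ell^kY$ for a numerical constant $k$. A quantity is *negligible* if it is $O(n^{-D})$ for every $D$, and an event is negligible if its probability is.

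Put $L_j=1+|x_{0j}|$, $B_j=L_j\ell^3$ and $\Lambda=n^{-1}\sum_jL_j^6$. We condition on $\mathbf x_0$ and assume

$$\max_jL_j\le n^{1/4}\ell^{-k_0},\qquad\|\mathbf x_0\|^2\le Cn.\tag{4}$$

The numerical constant $k_0$ is so large that $B_j^2=o(\sqrt n)$ and all the errors $O^*(L_j^2n^{-1/2})$ below tend to zero. The exponents in those errors do not depend on $k_0$. Condition (4) fails with probability $O^*(n^{-1/2})$, and $\mathbb E\Lambda\le C$. Since $\epsilon$ is arbitrary, it suffices to prove conditional bounds of the form $O^*(\Lambda n^{-1/2})$.

**Definition 2.** (smoothed problem) Redefine $f$ to be $\infty$ outside $[-n,n]$. Let $\delta=e^{-\sqrt n}$. If the entry law has a bounded density, we allow any $\delta\in(0,e^{-\sqrt n}]$, and the bounds of Section 3.1 are uniform in $\delta$. Let $\boldsymbol\zeta$ be independent of everything else, with i.i.d. entries of density $q(t)=(1-|t|)_+$. Let $q_\delta$ be the density of $\delta\zeta_j$. The smoothed problem is

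$$\min_{\mathbf x}\ \frac12\|\mathbf y-\mathbf A\mathbf x\|^2+\sum_jf(x_j)-\delta\boldsymbol\zeta^T\mathbf x.\tag{5}$$

Its value is concave in $\boldsymbol\zeta$, hence differentiable almost everywhere, so its minimizer $\mathbf x$ is almost surely unique. Set

$$\mathbf w=\mathbf x-\mathbf x_0,\qquad\mathbf r=\boldsymbol\nu-\mathbf A\mathbf w,\qquad\mathbf s=\mathbf A^T\mathbf r+\delta\boldsymbol\zeta,\qquad\mathbf z=\mathbf x+\mathbf s.$$

Let $\eta$ be the proximal map of $f$. Then $|\eta(0)|\le C$, and we fix a Borel version of $\eta'$ with values in $[0,1]$. Since $s_j\in\partial f(x_j)$, we have $x_j=\eta(z_j)$ and $s_j=z_j-\eta(z_j)$. We call $(\mathbf r,\mathbf z)$ the *output*. It determines

$$\rho=\|\mathbf r\|^2/m,\qquad\theta=(\|\mathbf r\|^2+\mathbf s^T\mathbf w)/m=\mathbf r^T\boldsymbol\nu/m+O(n\delta).\tag{6}$$

**Definition 3.** (good sets) Let $c_1>0$ be the small constant of Lemma 6.

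- $\mathcal R$ is the set of $\mathbf r$ with $c_1\le\rho\le1/c_1$, $\|\mathbf r\|_\infty\le\ell$ and
$$\sum_i(1-\cos tr_i)\ge c_1m\min(t^2,1)\qquad\text{for }|t|\le e^{4\sqrt n}.\tag{7}$$
- $\mathcal B$ is the set of outputs with $\mathbf r\in\mathcal R$ and $|z_j|\le L_j\ell$ for all $j$.
- $\mathcal G=\mathcal B\cap\{c_1\le\theta\le1/c_1\}$.
- $\mathcal U=\{\mathbf u\in\mathbb R^m:\|\mathbf u\|_\infty\le\ell,\ |\|\mathbf u\|^2-m|\le\ell\sqrt m\}$.

On $\mathcal B$ we have $|w_j|,|s_j|\le2L_j\ell$.

**Definition 4.** (cavity variables) Fix $j$ and let $\mathbf a$ be the $j$th column. We often omit the index $j$ from $L,B,z,w,s$, and regard $w=\eta(z)-x_{0j}$ and $s=z-\eta(z)$ as functions of $z$. The column is *tame* if $\|\mathbf a\|_\infty\le1/B$.

Let $e(\mathbf u)$ and $R(\mathbf u)$ be the value and the residual of (5) when the $j$th column and coordinate are deleted and the noise is $\mathbf u$. The function $e$ is a Moreau envelope. Hence $R=\nabla e$ is 1-Lipschitz, and $\mathbf M=\nabla R$ exists almost everywhere with $0\preceq\mathbf M\preceq\mathbf I$. At the solution of the full problem, put

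$$\mathbf u=\boldsymbol\nu-w_j\mathbf a,\qquad\vartheta_j=R(\mathbf u)^T\mathbf u/m.$$

Note that $\mathbf r=R(\mathbf u)$.

**Definition 5.** (correction terms) Let $\varphi$ be the standard Gaussian density on $\mathbb R^m$, let $N$ be the $\mathcal N(0,\rho)$ density, and let $\mathrm{He}_k$ be the monic Hermite polynomials. Put $P_k(v)=\rho^{-k/2}\mathrm{He}_k(v/\sqrt\rho)$, so that $(P_{k-1}N)'=-P_kN$. For $\vartheta>0$ let $v=s+\vartheta w$. Its derivative in $z$ is $v'=1-\eta'+\vartheta\eta'\ge\min(1,\vartheta)$. For $1\le k\le4$ define

$$\psi_{kj}(\vartheta)=(-w)^{4-k}P_k(v)+(4-k)\frac{\eta'}{v'}(-w)^{3-k}P_{k-1}(v),$$

where the second term is absent if $k=4$. Then

$$N(v)\,v'\,\psi_{kj}=-\frac{\partial}{\partial z}\big[(-w)^{4-k}P_{k-1}(v)N(v)\big].\tag{8}$$

With a bar denoting clipping to $[-2\ell,2\ell]$, put $\alpha_k(\mathbf r,\mathbf u)=m^{-1}\sum_ir_i^k\mathrm{He}_{4-k}(\bar u_i)$ for $0\le k\le4$.

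## 3 Proofs

### 3.1 A Technical Theorem

Theorems 1 and 2 will follow from the corresponding statement for the smoothed problem.

**Lemma 1.** *The laws of the output $(\mathbf r,\mathbf z)$ under $\mathbf A$ and under $\mathbf G$ are at total variation distance $O^*(\Lambda n^{-1/2})$.*

#### 3.1.1 Proof of Lemma 1

As in [1, 5, 6, 7], we use Lindeberg's replacement method. We apply it to an exact density, so that the test function is never differentiated. Each column changes the density by a term of order $1/n$, and the task is to show that these terms cancel.

Three ingredients have precedents. Densities are derived from optimality conditions in [12] and, with a random linear term, in [13]. That generic weights remove lattice effects from the central limit theorem is the theme of [14]. Moment bounds for Stein's identity were brought to regularized regression in [15]. The auxiliary Lemmas 2–6 follow the main argument.

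**Step 1.** Under $\Pr_t$, $0\le t\le1$, let the columns be independent. Each is distributed as a column of $\mathbf A$ with probability $t$, and as a column of $\mathbf G$ otherwise. Take a measurable function $\Psi$ of the output with $|\Psi|\le1_{\mathcal G}$. Then

$$\frac d{dt}\mathbb E_t\Psi=\sum_j\big(\mathbb E_t^{j,A}\Psi-\mathbb E_t^{j,G}\Psi\big),\tag{9}$$

where the superscript prescribes the law of the $j$th column.

Fix $j$, and condition on the other columns and the other entries of $\boldsymbol\zeta$. By Lemma 2, the output is a function of $(\mathbf u,z)$ that does not involve $\mathbf a$. Given $\mathbf a$, the pair $(\mathbf u,z)$ has density

$$\varphi(\mathbf u+w\mathbf a)\;q_\delta\big(s-\mathbf a^TR(\mathbf u)\big)\;\big(1-\eta'+\eta'\,\mathbf a^T\mathbf M(\mathbf u)\mathbf a\big).\tag{10}$$

Let $p^G$ be the average of (10) over a Gaussian column. Let $p^A$ be its average over a column of $\mathbf A$, after multiplication by the indicator that the column is tame.

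Let $\mathcal F_j$ be the event that $\mathbf a$ is not tame, or $\|\mathbf a\|>2$, or $\boldsymbol\nu-\tau\mathbf a\notin\mathcal U$ for some $|\tau|\le B$. For either law of the column,

$$\Pr(\mathcal F_j)\lesssim L^6n^{-2}+n^{-3/2}.\tag{11}$$

The first two possibilities are bounded by Markov's inequality, using the sixth moment and $\mathbb E|\|\mathbf a\|^2-1|^3\le Cn^{-3/2}$. If neither occurs, the third is negligible, by the Gaussian tails of $\|\boldsymbol\nu\|_\infty$, $\|\boldsymbol\nu\|-\sqrt m$ and $\mathbf a^T\boldsymbol\nu$, and because $B^2=o(\sqrt n)$.

On $\mathcal B$, whatever is lost by using $p^A,p^G$ and restricting to $\mathbf u\in\mathcal U$ lies in $\mathcal F_j$. Also, since $\mathbf a^T\mathbf r=s_j-\delta\zeta_j$, equation (6) gives

$$|\theta-\vartheta_j|\lesssim L_j^2/n\qquad\text{on }\mathcal B.\tag{12}$$

**Step 2.** Put $h_j=\sum_{k=1}^4\binom4k\alpha_k(\mathbf r,\mathbf u)\psi_{kj}(\vartheta_j)$ and $v=s+\vartheta_jw$. Consider the region

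$$\mathbf r\in\mathcal R,\qquad\mathbf u\in\mathcal U,\qquad|z|\le L\ell,\qquad\vartheta_j\ge c_1/2.\tag{13}$$

Lemma 4 shows that on this region

$$p^A,\ p^G=\varphi(\mathbf u)N(v)\big[v'+O^*(d+L^2n^{-1/2})\big],\tag{14}$$

$$p^A-p^G=\varphi(\mathbf u)N(v)\Big[\frac{\kappa}{24m}\,v'h_j+O^*\big(L^4d/n+L^6n^{-3/2}\big)\Big].\tag{15}$$

Here $d=d(\mathbf u)$ is the function of Lemma 3, which satisfies $\int d(\mathbf u)\varphi(\mathbf u)\,d\mathbf u\lesssim n^{-1/2}$. We also have $|h_j|\lesssim L^4$, and $\int N(v)\,dz\le C$ because $v'\ge c$.

Integrate (15) against $\Psi$, and use (14) to replace $\varphi Nv'$ by $tp^A+(1-t)p^G$. Together with (11) and (12), this yields

$$\mathbb E_t^{j,A}\Psi-\mathbb E_t^{j,G}\Psi=\frac\kappa{24m}\mathbb E_t[\Psi h_j]+O^*(L_j^6n^{-3/2}).\tag{16}$$

**Step 3.** On $\mathcal G$, the Cauchy–Schwarz inequality gives

$$|\alpha_k(\mathbf r,\mathbf u)-\alpha_k(\mathbf r,\boldsymbol\nu)|\lesssim\|\mathbf u-\boldsymbol\nu\|n^{-1/2}\lesssim L_j\|\mathbf a\|n^{-1/2}.$$

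Moreover, $\psi_{kj}$ is $O^*(L_j^4)$-Lipschitz in $\vartheta\in[c_1/2,2/c_1]$. Within the error of (16), we may therefore replace $\mathbf u$ by $\boldsymbol\nu$ and $\vartheta_j$ by $\theta$ in $h_j$. The coefficients $\alpha_k(\mathbf r,\boldsymbol\nu)=O^*(1)$ no longer depend on $j$. By (9) and Lemma 5,

$$\Big|\frac d{dt}\mathbb E_t\Psi\Big|\lesssim\frac1n\sum_{k=1}^4\mathbb E_t\Big[1_{\mathcal G}\Big|\sum_j\psi_{kj}(\theta)\Big|\Big]+\Lambda n^{-1/2}\lesssim\Lambda n^{-1/2}.$$

Integrate over $t$ with $\Psi=1_{E\cap\mathcal G}$. For every Borel set $E$ of outputs we obtain

$$\Pr\nolimits_0(E)-\Pr\nolimits_1(E)\le\Pr\nolimits_0(\mathcal G^c)+O^*(\Lambda n^{-1/2}).$$

The first term on the right concerns only the Gaussian matrix, and it is negligible by Lemma 6. This proves Lemma 1. □

**Lemma 2.** *Given the matrix and $(\zeta_l)_{l\ne j}$, the pair $(\mathbf u,z_j)$ has density (10). Almost surely, the output is a function of this pair, the other columns and $(\zeta_l)_{l\neq j}$.*

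*Proof.* Put $h=\delta\zeta_j$. Minimizing (5) over the other coordinates leaves the convex function

$$\tau\mapsto e(\boldsymbol\nu-\tau\mathbf a)+f(x_{0j}+\tau)-h(x_{0j}+\tau).\tag{17}$$

Its optimality condition is $T(\mathbf u,z)=(\boldsymbol\nu,h)$, where

$$T(\mathbf u,z)=\big(\mathbf u+w(z)\mathbf a,\ s(z)-\mathbf a^TR(\mathbf u)\big).$$

The function (17) always has a minimizer, which is unique for all but countably many $h$. So almost every point has exactly one preimage under the Lipschitz map $T$. The Jacobian of $T$ is

$$\det\begin{pmatrix}\mathbf I&\eta'\mathbf a\\-\mathbf a^T\mathbf M&1-\eta'\end{pmatrix}=1-\eta'+\eta'\mathbf a^T\mathbf M\mathbf a\ge0,$$

and the area formula gives (10).

The remaining coordinates of $\mathbf x$ solve the deleted problem with noise $\mathbf u$. That solution is unique whenever $\mathbf x$ is. Finally, $\mathbf r=R(\mathbf u)$ determines $s_l$ for $l\ne j$. □

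**Lemma 3.** *For $k=1,2,3$ let $\beta_k=\frac km\sum_iM_{ii}R_i^{k-1}\mathrm{He}_{3-k}(u_i)$. There is a function $d(\mathbf u)\geq 0$ with $\|d\|_{L^p(\varphi)}\le C_p\ell^3n^{-1/2}$ for all $p<\infty$ such that, wherever $\|\mathbf u\|_\infty,\|R(\mathbf u)\|_\infty<2\ell$,*

$$|R^T\mathbf u-\operatorname{Tr}\mathbf M|/m+|\alpha_0(R,\mathbf u)|+\sum_{k=1}^3|\alpha_k(R,\mathbf u)-\beta_k|\le d.$$

*Proof.* For a vector field $V$, let $\mathcal DV=\mathbf u^TV-\operatorname{div}V$. Meyer's inequality [16, Section 1.5] states that, for $1<p<\infty$ and with a constant independent of the dimension,

$$\|\mathcal DV\|_{L^p(\varphi)}\le C_p\big\|\,\|V\|+\|\nabla V\|_F\big\|_{L^p(\varphi)}.$$

Apply it to the five fields with components $\bar R_i$ and $\bar R_i^k\mathrm{He}_{3-k}(u_i)$, $0\le k\le3$. The rows of $\mathbf M$ have norm at most one, so the right side is at most $C_p\ell^3\sqrt m$.

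Recall that $u\mathrm{He}_l-\mathrm{He}_l'=\mathrm{He}_{l+1}$. Where no clipping occurs, the five values of $\mathcal DV$ are therefore $R^T\mathbf u-\operatorname{Tr}\mathbf M$, $m\alpha_0$ and $m(\alpha_k-\beta_k)$. Let $d$ be the sum of the five quantities $|\mathcal DV|/m$. □

**Lemma 4.** *The expansions (14) and (15) hold almost everywhere on (13).*

*Proof.* Here $\mathbf u,z,\mathbf r,\mathbf M$ are fixed and only $\mathbf a$ is random. Note that $\vartheta_j\le C$ and $|v|\le CL\ell$.

*Step 1: Fourier representation.* Multiply the nonnegative function (10) by $\exp((v/\rho)(\mathbf a^T\mathbf r-s))$, which equals $1+O(n\delta)$ on its support. Then apply Fourier inversion to $q_\delta$. With $\omega=v/\rho+\mathrm i\tau$ and $\mathbf b=\omega\mathbf r-w\mathbf u$, either density equals

$$(1+O(n\delta))\frac{\varphi(\mathbf u)}{2\pi}\int\hat q(\delta\tau)\,e^{-\omega s}\,\mathbb E\Big[e^{\mathbf b^T\mathbf a-w^2\|\mathbf a\|^2/2}\big(1-\eta'+\eta'\mathbf a^T\mathbf M\mathbf a\big)\Big]d\tau.\tag{18}$$

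For $p^A$, the expectation includes the indicator of tameness.

*Step 2: The range $|\tau|\le\ell$.* In this range $|b_i|\le B/2$. For a single entry $a$ of the column, let

$$Z_A(b)=\mathbb E\big[e^{ba-w^2a^2/2}1_{|a|\le1/B}\big],\qquad Z_G(b)=(1+w^2/m)^{-1/2}e^{b^2/(2(m+w^2))}.$$

The second is the untruncated Gaussian analogue of the first. Write $e^{ba-w^2a^2/2}=\sum_kH_k(b)a^k/k!$. For complex $|b|\le B$ and for $|a|\le1/B$, the remainder after degree four is $O(B^5|a|^5)$. Removing the truncation from the terms of degree at most four costs $O(B^6m^{-3})$. The first three moments agree with the Gaussian ones, so

$$\Delta(b):=\log\frac{Z_A(b)}{Z_G(b)}=\frac{\kappa H_4(b)}{24m^2}+O(B^5m^{-5/2}).\tag{19}$$

Since $H_4''=12H_2$, Cauchy's estimates give, for $|b|\le B/2$,

$$\Delta'(b)=O(B^3m^{-2}),\qquad\Delta''(b)=\frac{12\kappa H_2(b)}{24m^2}+O(B^3m^{-5/2}).$$

By independence of the entries, the expectation in (18) is $Q\prod_iZ(b_i)$, where

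$$Q=1-\eta'+\eta'\Big(\boldsymbol\mu^T\mathbf M\boldsymbol\mu+\sum_iM_{ii}(\log Z)''(b_i)\Big),\qquad\mu_i=(\log Z)'(b_i).$$

For both laws $\|\boldsymbol\mu\|=O(Bm^{-1/2})$, and the two vectors $\boldsymbol\mu$ differ by $O(B^3m^{-3/2})$. With $Q_0=1-\eta'+\eta'\operatorname{Tr}\mathbf M/m$, it follows that

$$Q_G=Q_0+O^*(L^2/n),\qquad Q_A-Q_G=\frac{12\kappa\eta'}{24m^2}\sum_iM_{ii}H_2(b_i)+O^*(L^3n^{-3/2}).$$

Next, $\sum_ib_i^2/m=\omega^2\rho-2\omega w\vartheta_j+w^2\|\mathbf u\|^2/m$. Since $\mathbf u\in\mathcal U$, we get

$$e^{-\omega s}\prod_iZ_G(b_i)=e^{-v^2/(2\rho)-\rho\tau^2/2}\big(1+O^*(L^2n^{-1/2})\big).\tag{20}$$

*Step 3: The range $|\tau|>\ell$.* We show that this range contributes a negligible multiple of $\varphi(\mathbf u)N(v)$.

Let $\mathbf b^0$ be the value of $\mathbf b$ at $\tau=0$. Tilt the law of each $a_i$ by $e^{b^0_ia_i-w^2a_i^2/2}/Z(b_i^0)$, including the truncation in the case of $p^A$. This extracts the factor $e^{-vs/\rho}\prod_iZ(b_i^0)$, which is at most $CN(v)$ by (19) and (20).

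Choose $K$ so that the entry law restricted to $[-K,K]$ is not concentrated at one point. The tilted law of $\sqrt m\,a_i$ dominates a constant multiple of this restriction. Its characteristic function $\phi_i$ therefore satisfies

$$1-|\phi_i(t)|^2\ge c\,\mathbb E\big[(1-\cos t(a'-a''))1_{|a'|,|a''|\le K}\big],\tag{21}$$

where $a',a''$ are independent with the entry law.

Expand $\mathbf a^T\mathbf M\mathbf a$ into $m^2$ terms. The tilted expectation of each term times $e^{\mathrm i\tau\mathbf a^T\mathbf r}$ is bounded by the product of $|\phi_i(\tau r_i/\sqrt m)|$ over all but at most two indices. By (7) and (21), this product is at most $Ce^{-c\min(\tau^2,m)}$ for $|\tau|\le e^{3\sqrt n}$. That part of the integral is negligible.

For $|\tau|>e^{3\sqrt n}$ there are two cases.

- If $\delta=e^{-\sqrt n}$, use $|\hat q(\delta\tau)|\le4/(\delta\tau)^2$. Its integral over this range is at most $8\delta$.
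- If the entry law has a bounded density, note that (7) forces $|r_i|\ge c$ for at least $cm$ indices. For these, (21) and the Riemann–Lebesgue lemma give $|\phi_i|\le1-c$. Keep two of these factors, and integrate them by the Cauchy–Schwarz inequality and Plancherel's theorem. The integral of the product is at most $C\sqrt m\,e^{-cm}$, for every $\delta$.

*Step 4: Identification.* On $|\tau|\le\ell$, the difference $\hat q(\delta\tau)-1$ is negligible. Steps 2 and 3 show that both densities equal $\varphi N[Q_0+O^*(L^2n^{-1/2})]$. Since $|Q_0-v'|\le d$, this proves (14).

Let $\mathbb E_\tau$ average over $\tau\sim\mathcal N(0,1/\rho)$. Using also $L^8n^{-2}\le L^6n^{-3/2}$, the same steps give

$$\frac{p^A-p^G}{\varphi N}=\frac\kappa{24m}\,\mathbb E_\tau\Big[\frac{Q_0}m\sum_iH_4(b_i)+\frac{12\eta'}m\sum_iM_{ii}H_2(b_i)\Big]+O^*(L^6n^{-3/2}).$$

The generating function shows that $H_l(b_i)=\sum_k\binom lk(\omega r_i)^k(-w)^{l-k}\mathrm{He}_{l-k}(u_i)$. Also $\mathbb E_\tau\omega^k=P_k(v)$. The expectation above is therefore

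$$Q_0\sum_{k=0}^4\binom4k(-w)^{4-k}P_k\,\alpha_k+\eta'\sum_{k=1}^3\binom4k(4-k)(-w)^{3-k}P_{k-1}\,\beta_k,$$

where we used $12\binom2{k-1}=k(4-k)\binom4k$. By Lemma 3, we may replace $Q_0$ by $v'$, $\alpha_0$ by $0$ and $\beta_k$ by $\alpha_k$, at a cost $O^*(L^4d)$. The result is $v'h_j$, which proves (15). □

**Lemma 5.** *For $1\le k\le4$, uniformly in $t$, we have $\mathbb E_t\big[1_{\mathcal G}(\sum_j\psi_{kj}(\theta))^2\big]\lesssim n\Lambda^2$.*

*Proof.* Let $\chi$ be a fixed Lipschitz function that equals one on $[c_1,1/c_1]$ and vanishes outside $[c_1/2,2/c_1]$. Put $\tilde\psi_l=\chi\psi_{kl}$ and

$$S=\sum_l\tilde\psi_l(\theta),\qquad Y_j=\tilde\psi_j(\vartheta_j),\qquad S_j=\sum_{l\ne j}\tilde\psi_l(\vartheta_j),\qquad W=\mathbb E_t[1_{\mathcal B}S^2].$$

It suffices to bound $W$. By Lemma 2, $S_j$ depends on the pair $(\mathbf u,z_j)$ only through $\mathbf u$. So does the event $\mathcal B_j$ defined by all the conditions of $\mathcal B$ except the one on $z_j$.

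On $\mathcal B$, the function $\tilde\psi_l$ and its Lipschitz constant are $O^*(L_l^4)$. Hence $|S|,|S_j|\lesssim n\Lambda$, and (12) gives

$$|S-S_j-Y_j|\lesssim L_j^2\Lambda,\qquad\tilde\psi_j(\theta)S=Y_jS_j+Y_j^2+O^*(L_j^6\Lambda).\tag{22}$$

Let $\mathbb E'$ denote integration over $\mathcal B\cap\{\mathbf u\in\mathcal U\}$ against $tp^A+(1-t)p^G$, followed by averaging over the other columns and $(\zeta_l)_{l\neq j}$. By (11) and $L_j^4\le n$, replacing $\mathbb E_t1_{\mathcal B}$ by $\mathbb E'$ in the terms $Y_jS_j+Y_j^2$ costs $O^*(L_j^6\Lambda)$. Since $k\ge1$, we have $|Y_j|\lesssim L_j^3(1+v^4)$. Thus (14) gives $\mathbb E'Y_j^2\lesssim L_j^6$.

In $\mathbb E'Y_jS_j$, insert (14) and integrate over $z$ first. By (8), the leading term reduces to boundary values at $z=\pm L_j\ell$. These are negligible, because $v(0)=O(L_j)$ and $v'\ge c$ force $|v|\ge c\ell$ there. For the error term, use Lemma 3 and the Cauchy–Schwarz inequality. We obtain

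$$|\mathbb E'Y_jS_j|\lesssim L_j^5n^{-1/2}W_j^{1/2},\qquad W_j=\mathbb E\int_{\mathcal B_j\cap\mathcal U}S_j^2\,\varphi(\mathbf u)\,d\mathbf u.$$

Consider the part of this domain where $S_j\ne0$ and $d\le n^{-1/4}$. There the integral of (14) over $|z|\le L_j\ell$ is at least $\varphi(\mathbf u)/2$. The set $\{d>n^{-1/4}\}$ is negligible under $\varphi$, by Lemma 3. Hence (22) and $L_j^6\le n\Lambda$ give

$$W_j\lesssim\mathbb E'S_j^2+\Lambda^2\lesssim W+n\Lambda^2.$$

Summing the second relation of (22) over $j$, we conclude that

$$W\lesssim n\Lambda^2+\sqrt n\,\Lambda\,(W+n\Lambda^2)^{1/2}.$$

This implies $W\lesssim n\Lambda^2$. □

**Lemma 6.** *For the matrix $\mathbf G$ and a sufficiently small $c_1$, the event $\mathcal G^c$ is negligible. Moreover, off a negligible event, each $z_j$ has a density bounded by $C$.*

*Proof.* We discard negligible events without comment. In particular, $\|\mathbf G\|\le C$, $\|\boldsymbol\nu\|\le2\sqrt m$, and every column has norm at most $2$.

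*Step 1: We show that $\|\mathbf w\|\le C\sqrt n$ and $c\le\rho\le C$.* Let $x_*$ be the unique minimizer of $f$ or, if $\gamma>1$, any point where $f$ has a subgradient. Comparison with the constant vector $x_*\mathbf 1$ gives

$$\tfrac12\|\mathbf r\|^2+\sum_j(f(x_j)-f(x_*))\le Cn.\tag{23}$$

If $\gamma>1$, then $\sigma_{\min}(\mathbf G)\ge c$ and $f(x)-f(x_*)\ge-C|x-x_*|$. So (23) bounds $\|\mathbf w\|$ and $\|\mathbf r\|$ by $C\sqrt n$. Also $\|\mathbf r\|\ge\operatorname{dist}(\boldsymbol\nu,\operatorname{range}\mathbf G)\ge c\sqrt n$.

Otherwise $f$ grows at least linearly, and (23) gives $\|\mathbf r\|\le C\sqrt n$ and $\|\mathbf x\|_1\le Cn$. Take a small constant $\epsilon_0$. All but $\epsilon_0n$ entries of $\mathbf x$ are bounded by $C/\epsilon_0$. Applying the restricted isometry property of order $\epsilon_0n$ [17] to the other entries gives $\|\mathbf x\|\le C\sqrt n$.

For the lower bound on $\rho$, condition on $\mathbf G$ and take a union bound over sets of columns. For small $\epsilon_0$, the vector $\mathbf y-x_*\mathbf G\mathbf 1$ is at distance at least $\sqrt m/2$ from the span of any $\epsilon_0n$ columns. Since $x_*$ is the only minimizer, $|s_j|$ is bounded below whenever $|x_j-x_*|\ge\epsilon_0$. If $\rho$ were smaller than a suitable constant, there would be at most $\epsilon_0n$ such indices. The distance to the span of their columns would then be at most $\|\mathbf r\|+C\epsilon_0\sqrt n$, a contradiction.

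*Step 2: We show that $\mathbf r\in\mathcal R$.* By rotation invariance, we may write $\mathbf r=\|\mathbf r\|\mathbf g/\|\mathbf g\|$ with $\mathbf g$ standard Gaussian. This gives $\|\mathbf r\|_\infty\le\ell$. It also reduces (7) to the same inequality for $\mathbf g$ on $|t|\le Ce^{4\sqrt n}$. For $|t|\le1$, use the entries with $\frac12\le|g_i|\le1$. For $|t|\ge1$, use Hoeffding's inequality on a grid of small constant mesh. The grid has $e^{O(\sqrt n)}$ points, and the sum is $m$-Lipschitz in $t$.

*Step 3: We show that $c\le\theta\le C$.* The upper bound follows from (6). For the lower bound we use the convex Gaussian min-max theorem [18]. It concerns a continuous convex-concave function $\psi$ on a product of compact convex sets, with $\mathbf Z,\mathbf g,\mathbf h$ standard Gaussian. It states that

$$\Pr\Big(\big|\min_{\mathbf w}\max_{\mathbf p}\{\mathbf p^T\mathbf Z\mathbf w+\psi\}-\mu\big|>t\Big)\le2\Pr\Big(\big|\min_{\mathbf w}\max_{\mathbf p}\{\|\mathbf w\|\mathbf h^T\mathbf p+\|\mathbf p\|\mathbf g^T\mathbf w+\psi\}-\mu\big|\ge t\Big)$$

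for all $\mu$ and $t>0$.

Condition on $\boldsymbol\zeta$, and let $F(\mathbf w)$ denote the last two terms of (5). The set $\mathcal K=\{\|\mathbf w\|\le C\sqrt n,\ F\le Cn\}$ is compact and convex, it contains the solution, and $F$ is continuous on it. Define

$$V(t,\beta)=\min_{\mathcal K}\Big\{\frac\beta2\|t\boldsymbol\nu-\mathbf G\mathbf w\|^2+F\Big\},\qquad\tilde V(t,\beta)=\min_{\mathcal K}\Big\{\frac\beta2(J_t)_+^2+F\Big\},$$

where $J_t=\sqrt{mt^2+\|\mathbf w\|^2}-\mathbf g^T\mathbf w/\sqrt m$.

The function $(\tilde V-\min_{\mathcal K}F)^{1/2}$ is $C$-Lipschitz in $\mathbf g$, so $\tilde V$ is within $n^{2/3}$ of its mean. Write the square in $V$ as a maximum over $\|\mathbf p\|\le C\sqrt n$. Apply the theorem with $\mathbf Z=[\boldsymbol\nu,\sqrt m\,\mathbf G]$, and use $\|\mathbf h\|=\sqrt m+O(\ell)$. This shows that $V(t,\beta)=\tilde V(t,\beta)+O(n^{2/3})$ for fixed $t$ and $\beta>0$.

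On $\mathcal K$ we have $J_0\le J_1-c\sqrt n$ and $J_1\le C\sqrt n$. Hence $(J_0)_+^2\le\beta(J_1)_+^2$ for a constant $\beta\in(0,1)$, and $\tilde V(0,1)\le\tilde V(1,\beta)$. The optimal value is convex in the noise, with gradient $\mathbf r$. Therefore

$$V(1,1)-\mathbf r^T\boldsymbol\nu\le V(0,1)\le V(1,\beta)+o(n)\le V(1,1)-\frac{1-\beta}2\|\mathbf r\|^2+o(n).$$

By Step 1 and (6), $\theta\ge c$.

*Step 4: We bound $z_j$.* Fix $z$. The product of $\varphi(\mathbf u+w\mathbf a)$ and the Gaussian density of $\mathbf a$ factors into a probability density of $\mathbf u$ and the conditional law

$$\mathbf a\sim\mathcal N\Big(-\frac{w\mathbf u}{m+w^2},\ \frac{\mathbf I}{m+w^2}\Big).$$

When $w^2\le Cn$ and $c\le\rho\le C$, the conditional variance of $\mathbf a^T\mathbf r$ lies in $[c,C]$. When $\|\mathbf a\|\le2$, the last factor of (10) is at most $5$. On these events, (10) shows that $z_j$ has a density bounded by $C$. It also shows, after integrating over $|z|\le C\sqrt n$, that the event

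$$\Big|s_j+\frac{w_j\,\mathbf r^T\mathbf u}{m+w_j^2}\Big|>\log n$$

has probability at most $Cne^{-c\log^2n}$, which is negligible.

Since $\mathbf r^T\mathbf u=m\theta-w_js_j+O(n^2\delta)$, the expression inside the absolute value equals $m(s_j+\theta w_j)/(m+w_j^2)+o(1)$. So $|s_j+\theta w_j|\le C\log n$. The function $z\mapsto s(z)+\theta w(z)$ has slope at least $c$ and is $O(L_j)$ at zero. Hence $|z_j|\le C(L_j+\log n)\le L_j\ell$. □

### 3.2 Proof of Theorem 1

We now remove the smoothing. Call (5) with $\delta=0$ the *boxed problem*. If all its minimizers lie in $(-n,n)^n$, then by convexity they are exactly the minimizers of (1).

#### 3.2.1 Part 1

The boxed problem has almost surely a unique minimizer. This is clear if $m\ge n$. Otherwise we use the general position argument familiar from the LASSO [19].

Two distinct minimizers have the same $\mathbf r$ and $\mathbf s$. Any $m$ columns are almost surely independent, so the minimizers differ on some set $I$ of $m+1$ coordinates. For $j\in I$, the number $s_j$ is the slope of an affine piece of $f$. These slopes form a countable set, and zero is not among them because $f$ has only one minimizer. A fixed nonzero vector in $\mathbb R^{m+1}$ almost surely lies outside the range of $\mathbf A_I^T$. This contradicts $\mathbf s_I=\mathbf A_I^T\mathbf r$.

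Fix $n$ and let $\delta\to0$. By compactness and uniqueness, the smoothed output converges almost surely to the boxed output, for both matrices. Total variation is lower semicontinuous under weak convergence, and Lemma 1 is uniform in $\delta$. So its bound holds for the boxed outputs.

By Step 1 of Lemma 6, the box is inactive for $\mathbf G$ off a negligible event. It is therefore inactive for $\mathbf A$ with probability $1-O^*(\Lambda n^{-1/2})$. Averaging over $\mathbf x_0$ proves (2). □

#### 3.2.2 Part 2

Take $\delta=e^{-\sqrt n}$. By Lemma 1, we can couple the smoothed outputs so that they agree with probability $1-O^*(\Lambda n^{-1/2})$. Extend the coupling to the matrices, the noises and the vectors $\boldsymbol\zeta$, using their conditional laws given the outputs.

In each model, $n\Phi_n$ is within $2\delta n^2$ of $\frac12\|\mathbf r\|^2+\sum_jf(x_j)$ when the box is inactive. The latter quantity is a function of the output. Now (3) follows from the next lemma, applied to $\mathbf A$ and to $\mathbf G$ with a larger value of $D$. □

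**Lemma 7.** *Let $\mathbf A$ be admissible, $\delta=e^{-\sqrt n}$ and $D>0$. With probability $1-O^*(\Lambda n^{-1/2})$, the output lies in $\mathcal G$, $\|\mathbf A\|\le2\sqrt n$, and every minimizer $\mathbf x'$ of the boxed problem satisfies $\|\mathbf x'-\mathbf x\|_\infty\le n^{-D}$. In particular, the box is inactive.*

*Proof.* By Lemmas 1 and 6 and by (11), we may assume that the output is in $\mathcal G$ and that no $\mathcal F_j$ occurs. This gives the bound on $\|\mathbf A\|$.

*Step 1: Small curvature is rare.* Fix $j$ and $|\tau|\le3L\ell$, and put $\mathbf u_\tau=\boldsymbol\nu-\tau\mathbf a$. Let $E_j(\tau)$ be the event that $\mathbf a$ is tame and

$$\mathbf u_\tau\in\mathcal U,\qquad\|R(\mathbf u_\tau)\|_\infty<2\ell,\qquad R(\mathbf u_\tau)^T\mathbf u_\tau\ge c_1m/2,\qquad\mathbf a^T\mathbf M(\mathbf u_\tau)\mathbf a<c_2.$$

We claim that $E_j(\tau)$ is negligible, uniformly in $j$ and $\tau$, if the constant $c_2$ is small.

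On the event that $\mathbf a$ is tame, $\mathbf u_\tau$ has density $\varphi(\mathbf u)\prod_iZ_A(-\tau u_i)$, where $Z_A$ is taken with $w=\tau$. By (19) and the formula for $Z_G$, this is at most $C\varphi(\mathbf u)$ on $\mathcal U$. So Lemma 3 allows us to assume that $\operatorname{Tr}\mathbf M\ge c_1m/4$.

Given $\mathbf u_\tau$ and tameness, the entries of $\mathbf a$ are independent with tilted laws, as in Step 3 of Lemma 4. Take a conditionally independent copy $\tilde{\mathbf a}$ and put $\mathbf p=\sqrt m(\mathbf a-\tilde{\mathbf a})$. Conditionally,

$$\Pr(\mathbf a^T\mathbf M\mathbf a<c_2)^2\le\Pr\big(\|\mathbf M^{1/2}\mathbf p\|<2\sqrt{c_2m}\big).$$

The $p_i$ are independent and symmetric. Each satisfies $c\le|p_i|\le2K$ with probability at least $c$. Let $I$ be the set of indices where this happens. By Hoeffding's inequality, $\sum_{i\in I}M_{ii}\ge cm$ except with probability $e^{-cm}$.

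Condition on all the $|p_i|$ and on the signs outside $I$. Then $\|\mathbf M^{1/2}\mathbf p\|$ is a convex $2K$-Lipschitz function of independent signs, with second moment at least $cm$. Talagrand's inequality [20] says that such a function deviates from its median by $t$ with probability at most $4e^{-ct^2}$. The median is therefore at least $c\sqrt m$, and the claim follows.

*Step 2: Stability.* Let $\Pi$ be the function (17), which is minimized at $w_j$. Let $w_j'=x_j'-x_{0j}$. The objectives of the smoothed and boxed problems differ by at most $\delta n^2$, so $\Pi(w'_j)\le\Pi(w_j)+2\delta n^2$.

Put $\epsilon_n=n^{-D}$ and suppose that $w_j'>w_j+\epsilon_n$; the opposite case is symmetric. By Fubini's theorem, almost surely $\tau\mapsto e(\mathbf u_\tau)$ has second derivative $\mathbf a^T\mathbf M(\mathbf u_\tau)\mathbf a$ for almost every $\tau$. Convexity gives

$$2\delta n^2\ge\Pi(w_j+\epsilon_n)-\Pi(w_j)\ge\int_0^{\epsilon_n}(\epsilon_n-t)\,\mathbf a^T\mathbf M(\mathbf u_{w_j+t})\mathbf a\,dt.$$

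Since $\delta$ is negligible, the quadratic form is below $c_2$ on at least half of this interval. The other conditions of $E_j(\tau)$ hold on the whole interval, by (12) and because $R$ is 1-Lipschitz.

Thus $E_j(\tau)$ occurs for a set of $\tau\in[-3L\ell,3L\ell]$ of measure at least $\epsilon_n/2$. By Step 1, Fubini's theorem and Markov's inequality, this event is negligible. A union bound over $j$ completes the proof. □

### 3.3 Proof of Theorem 2

For the LASSO, a coordinate of the solution is positive, zero or negative according as the corresponding entry of $\hat{\mathbf x}+\hat{\mathbf s}$ lies above, in or below $[-\lambda,\lambda]$.

Use the coupling of Section 3.2.2. By Lemma 7, with probability $1-O^*(\Lambda n^{-1/2})$, the vectors $\hat{\mathbf x}+\hat{\mathbf s}$ of both models are within $n^{-2}$ of the common smoothed vector $\mathbf z$. By the density bound of Lemma 6, the probability that some $z_j$ is within $n^{-2}$ of $\pm\lambda$ is $O(1/n)$. Off these exceptional events the two sign vectors agree. Averaging over $\mathbf x_0$ gives the result. □

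### 3.4 Proof of Theorem 3

In parts 1–3 we have $\hat{\mathbf r}=\boldsymbol\nu+\mathbf A\mathbf x_0$. Given $\mathbf x_0$, its entries are i.i.d., and

$$\mathbb Ee^{\mathrm i\hat r_1}=e^{-\sigma^2/2}\prod_j\phi(x_{0j}/\sqrt m),$$

where $\phi$ is the characteristic function of the entry law. Let $\Delta_n$ be the absolute difference between the values of $\mathbb E\cos\hat r_1$ in the two models. In part 2, use the sine in place of the cosine throughout.

Expanding $\log\phi$ gives $\Delta_n\ge c/n$ in part 1 and $\Delta_n\ge cn^{-1/2}$ in part 2. In part 3, with probability tending to one, $\|\mathbf x_0\|^2\le Cn$ and $n^{0.39}\le\|\mathbf x_0\|_\infty\le n^{0.41}$. The inequality $\log\cos t\le-t^2/2-t^4/12$ for small $t$ then gives $\Delta_n\ge cn^{-0.44}$.

Draw independent bits with success probabilities $(1+\cos\hat r_i)/2$. In the two models their sums are binomial. The parameters differ by $\Delta_n/2$ and are bounded away from $0$ and $1$. These binomial laws are at total variation distance at least $c\min(1,\sqrt m\,\Delta_n)$. On the other hand, if the residuals are within $n^{-2}$, the bits can be coupled to agree except with probability $\sqrt m\,n^{-2}$. This proves parts 1–3.

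In part 4, $\hat{\mathbf x}(\mathbf A)$ lies in the row space of $\mathbf A$, and hence in a fixed finite union of hyperplanes. For any $\mathbf h\ne0$, the function $\mathbf h^T\hat{\mathbf x}(\mathbf G)$ is analytic in $(\mathbf G,\boldsymbol\nu)$ and not identically zero. So $\hat{\mathbf x}(\mathbf G)$ almost surely avoids that union. □
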